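# Nearest Neighbor Inference on Accelerating Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Biau and Bleakley model a growing network by letting the law of a labelled pair of vertices depend on the number $n$ of vertices, subject only to weak convergence. We determine what this freedom can cost their $k$-nearest neighbor reconstruction rule. When the law does not depend on $n$, the rule is universally consistent if and only if $k/n\to\infty$ and $k/n^2\to0$. When it may depend on $n$, the largest asymptotic risk of such a rule, for any prescribed limit, is exactly $\mathbb E\min\{1,(1+\tau)r\}$. Here $r$ is the conditional Bayes risk of the limit and $\tau$ is the strict kissing number of the feature space. For a scalar feature, selecting the best of $L$ well separated values of $k$ replaces $1+\tau=3$ by exactly $2/(1-3^{-L})$. Even selection among all values of $k$ can leave twice the Bayes risk, which gives a negative answer, in the general model, to a consistency question of Biau and Bleakley. For limits that charge no sphere, the factor 2 is never exceeded, and it disappears if the voting threshold is selected too.

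*Index Terms* — Graph reconstruction, Nearest neighbor rule, Universal consistency, Cover-Hart inequality, Weak convergence, Kissing number, Data splitting.

*AMS Classification*: 62G08, 62H30, 68Q32, 05C80.

## 1 Introduction

In supervised graph inference, one observes the edges among $n$ random vertices and must decide whether two new vertices are joined. The model of Biau and Bleakley [2] has an unusual feature. To accommodate accelerating networks, whose wiring changes as they grow, the law of a labelled pair may depend on $n$ and is only required to converge weakly. Their running example maps each pair of vertices into $\mathbb R^p$, takes a majority vote among the $k$ nearest observed pairs, and selects $k$ on a second graph. They leave open whether this procedure approaches the Bayes risk.

Later work on learning from graphs, such as the fast rates of Papa, Clémençon and Bellet [12] and the high-arity theory of Coregliano and Malliaris [5], concerns fixed classes of rules. For nearest neighbors with a fixed law and independent data, Cover and Hart [6] bounded the asymptotic risk of the 1-NN rule by twice the Bayes risk, and Stone [15] proved universal consistency for suitably growing $k$. The theory now covers many metric spaces (Collins, Kumari and Pestov [4]). It has also been studied for dependent sequences, where the relation between features and labels is held fixed (Ryabko [13], Hanneke [11], Dasgupta and So [7]). The finite-sample bounds of Chaudhuri and Dasgupta [3] involve the local behavior of the regression function, which weak convergence does not control.

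We therefore ask: *if only the limit state of a network is known, how large can the asymptotic risk of the nearest neighbor rule be?* We know of no earlier answer, even for triangular arrays of independent observations. Ours has two parts.

- When $k$ is fixed in advance, there is an exact formula of Cover-Hart type, valid for every limit law. Its constant is 3 on the line, 6 in the Euclidean plane and 13 in Euclidean 3-space. In the last case, a limit Bayes risk of $1/13$ is compatible with a rule that is wrong on almost every pair.
- Data splitting lowers the constant, but cannot in general bring it below 2. On the line we find the exact constant for any finite list of well separated values of $k$. In dimension three we construct one network on which all values of $k$ fail simultaneously.

Section 2 describes the model. Section 3 treats a prescribed number of neighbors, and Section 4 a number chosen from the data. Two explicit networks are given in Section 5, and the proofs are collected in Section 6.

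## 2 The nearest neighbor rule on a graph

For each $n\ge2$, let $X_1^n,\dots,X_n^n$ be i.i.d. nonatomic vertices in a separable Banach space $\mathcal X$, with edge labels $Y_{ij}^n=Y_{ji}^n\in\{-1,1\}$. The triples $(X_i^n,X_j^n,Y_{ij}^n)$ share the law of a generic triple $(\mathbb X_1^n,\mathbb X_2^n,Y^n)$, and triples indexed by disjoint pairs are mutually independent.

Fix a norm on $\mathbb R^p$. Given a symmetric measurable map $\gamma:\mathcal X^2\to\mathbb R^p$, write
$$Z_{ij}^n=\gamma(X_i^n,X_j^n),\qquad Z^n=\gamma(\mathbb X_1^n,\mathbb X_2^n),\qquad N=n(n-1)/2.$$

**Assumption 2.1.** The variable $(\mathbb X_1^n,\mathbb X_2^n,Z^n,Y^n)$ converges in distribution to some $(\mathbb X_1,\mathbb X_2,Z,Y)$ with $Z=\gamma(\mathbb X_1,\mathbb X_2)$.

When $\gamma$ is almost surely continuous at the limit, this is the assumption of [2]. A *network* is an array, together with a map $\gamma$, satisfying these requirements. Its *limit* is the law of $(Z,Y)$. It is *stable* if the law of the generic triple does not depend on $n$.

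Let $\nu$ be the law of $Z$, and put
$$h(z)=\mathbb E\{Y\mid Z=z\},\qquad r(z)=\frac{1-|h(z)|}2,\qquad \mathbf R_*=\mathbb E\,r(Z).$$
Thus $\mathbf R_*$ is the limit Bayes risk of rules based on $\gamma$. It equals the Bayes risk of [2] when $Y$ is independent of the vertices given $Z$. We define $\nu^n$ and $h^n$ in the same way from $(Z^n,Y^n)$.

Order the $N$ observed pairs by the distance from $Z_{ij}^n$ to $z$, breaking ties with independent uniform marks $U_{ij}$. Let $V_{n,k}(z)$ be the mean label of the first $k$ pairs. The rule $g_{n,k}(z)$ equals $1$ if $V_{n,k}(z)>0$, and $-1$ otherwise. For a rule $g$ built from the data, $\mathbf R^m(g)$ denotes the conditional probability, given the data, that $g(Z^m)\ne Y^m$ for an independent pair $(Z^m,Y^m)$.

The Bayes risk at size $n$ may remain strictly below $\mathbf R_*$. We therefore call a sequence of rules $g_n$ *consistent* if $\limsup_n\mathbb E\mathbf R^n(g_n)\le\mathbf R_*$. For stable networks this is the usual notion.

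We need the population version of the vote. For $u\in[0,1]$, set
$$G_z(y,u)=(1-u)\,\nu^n\{x:\|x-z\|<\|y-z\|\}+u\,\nu^n\{x:\|x-z\|\le\|y-z\|\}.$$
If $U$ is an independent uniform variable, then $G_z(Z^n,U)$ is uniform on $[0,1]$. For $0<t\le1$, define
$$w_z(y)=\mathbb P\{G_z(y,U)\le t\},\qquad A_t^nf(z)=\frac1t\int w_zf\,\mathrm d\nu^n,\qquad v_t^n=A_t^nh^n .$$
For $t<1$, let $B_t^n(z)$ be the smallest closed ball centered at $z$ with $\nu^n$-mass at least $t$. Up to a $\nu^n$-null set, $w_z$ is a convex combination of the indicators of $B_t^n(z)$ and of the open ball with the same center and radius. The vote associated with the limit is denoted by $v_t$.

**Lemma 2.1** *For every $z$ and every $k\le N$,*
$$\mathbb E\big(V_{n,k}(z)-v^n_{k/N}(z)\big)^2\le\frac{8n}k .$$
*If the variables $(Z_{ij}^n,Y_{ij}^n)$, $i<j$, are pairwise independent, the bound improves to $4/k$.*

## 3 A number of neighbors fixed in advance

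### 3.1 Stable networks

Call a sequence $k=k(n)$ *admissible* if $k/n\to\infty$ and $k/n^2\to0$.

**Theorem 3.1** *The rule $g_{n,k}$ is consistent for every stable network if and only if $k$ is admissible.*

Stone's conditions for $N$ independent observations would be $k\to\infty$ and $k/n^2\to0$. A graph requires more because a single vertex can supply of the order of $n$ neighbors.

### 3.2 Accelerating networks

The *strict kissing number* $\tau$ of the norm is the largest number of unit vectors whose mutual distances all exceed 1. It is finite and at least 2. It equals 2, 5 and 12 for the Euclidean norm in dimensions 1, 2 and 3, and $2^p$ for the supremum norm (see Aldaz [1]). For $c\ge1$, put
$$\Psi(c)=\mathbb E\min\{1,c\,r(Z)\}.$$
Note that $\Psi(c)\le c\,\mathbf R_*$, with equality when $r\le1/c$ almost everywhere.

**Theorem 3.2** *Let $k$ be admissible, and fix any law of $(Z,Y)$. Every network with this limit satisfies*
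$$\limsup_{n\to\infty}\mathbb E\mathbf R^n(g_{n,k})\le\Psi(1+\tau).$$
*For some network with this limit, $\mathbb E\mathbf R^n(g_{n,k})\to\Psi(1+\tau)$.*

Since $\Psi(1+\tau)\ge\Psi(2)=2\mathbf R_*$, we obtain the following.

**Corollary 3.1** *For admissible $k$, the rule $g_{n,k}$ is consistent for all networks with a given limit if and only if $\mathbf R_*=0$.*

In particular, no smoothness or margin condition on a noisy limit can ensure consistency. The proof of Theorem 3.2 also applies to triangular arrays of $N$ independent observations, under the conditions $k\to\infty$ and $k/N\to0$.

## 4 Data splitting

As in [2], suppose that $K$ rules are built from the training graph, and let $\hat g$ minimize the empirical error on an independent testing graph with $m$ vertices. Lemma 3.1 of [2] bounds the expected maximal deviation of averages over all pairs by that of averages over $\lfloor m/2\rfloor$ disjoint pairs. Together with Hoeffding's inequality, it gives
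$$0\le\mathbb E\mathbf R^m(\hat g)-\mathbb E\min_g\mathbf R^m(g)\le\sqrt{\frac{2\log(2K)}{\lfloor m/2\rfloor}} .\tag{4.1}$$
Below, $K$ is at most polynomial in $n$. When $\log n=o(m)$, it is therefore enough to study the best rule of the family. For stable networks, Theorem 3.1 and (4.1) show that selection among all values of $k$ is universally consistent.

### 4.1 A finite list of values

Our next result concerns scalar features, such as the distance between the two vertices.

**Theorem 4.1** *Let $p=1$, and let $k_1,\dots,k_L$ be admissible sequences with $k_{j+1}/k_j\to0$ for $j<L$. Fix any law of $(Z,Y)$. Every network with this limit satisfies*
$$\limsup_{n\to\infty}\mathbb E\min_{j\le L}\mathbf R^n(g_{n,k_j})\le\Psi\Big(\frac2{1-3^{-L}}\Big).$$
*For some network with this limit, the expectation converges to the right-hand side.*

The successive constants are $3,\ 9/4,\ 27/13,\dots$ The reason for the improvement is that a network can push the risk above $2\mathbf R_*$ at one scale only by separating the labels in space, and finer scales profit from this separation. The factor 2 remains because a nearly tied vote can be tipped the wrong way at almost every point.

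### 4.2 All values

For $0\le\theta\le1$, let $g_{n,k,\theta}$ be the rule which predicts an edge when $V_{n,k}>\theta$. There are at most $N(N+2)$ distinct rules of this form. We use the following condition.

- **(S)** Every sphere of $\mathbb R^p$, including those of radius zero, is $\nu$-null.

It holds whenever $\nu$ has a density. On the line it says that $\nu$ has no atoms.

**Theorem 4.2** *Assume* **(S)**, *and let $m=m(n)\to\infty$. Then*
$$\limsup_{n\to\infty}\mathbb E\min_{k\le N}\mathbf R^m(g_{n,k})\le\mathbf R_*+\tfrac12\mathbb P\{h(Z)=0\}\le2\mathbf R_*,$$
*and*
$$\limsup_{n\to\infty}\mathbb E\min_{k\le N,\ 0\le\theta\le1}\mathbf R^m(g_{n,k,\theta})\le\mathbf R_* .$$

For a fixed law, the decisions made on $\{h=0\}$ do not affect the risk. One might therefore expect the additional term to be removable, at least when $m=n$. It is not.

**Theorem 4.3** *Let $\mathbb R^p$ be Euclidean, with $p\ge3$. There is a network satisfying* **(S)**, *with $\mathbf R_*>0$ and with $Y$ independent of $(\mathbb X_1,\mathbb X_2)$ given $Z$, such that*
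$$\mathbb E\min_{1\le k\le N}\mathbf R^n(g_{n,k})\to2\mathbf R_* .$$

Hence no method of selecting $k$ is consistent for all networks, even one that knows the true law. We do not know whether the factor 2 in Theorem 4.2 is attained with $m=n$ when $p\le2$, nor the analogue of Theorem 4.1 when $p\ge2$ and $L\ge2$.

## 5 Examples

**Euclidean distance.** The factor 3 occurs with the map $\gamma(x,x')=\|x-x'\|$ used in [2]. Let a vertex of $\mathbb R^3$ be, with equal probabilities, uniform on a unit circle or located on the axis of this circle at height $\sqrt{\zeta^2-1}$, where $\zeta\in[3,4]$. Two vertices of the same kind are at distance at most 2, and we always join them. A mixed pair is at distance $\zeta$.

By drawing labels independently given the vertices, we can give the mixed pairs any law on $[3,4]\times\{-1,1\}$. Use the blocks of Paragraph 6.3, at sites that become uniform on $[3,4]$. In the limit, a mixed pair is joined with probability $2/3$, whatever its length. Thus $\mathbf R_*=1/6$, whereas the risk of $g_{n,k}$ tends to $1/2$.

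**A network that defeats every $k$.** Put
$$a=1/100,\qquad\delta=n^{-3/4},\qquad\beta=\tfrac12n^{-1/30}.$$
Let $X_i^n=(1/n,\zeta_i,T_i)$, where the $\zeta_i$ are uniform on $[0,1]$, the $T_i$ are uniform on $[0,1)^4$, and all are independent. Attach to each pair the vector
$$(W_0,W_1,W_2,W_3)=T_i+T_j \pmod 1 .$$
These vectors are uniform and pairwise independent, even for pairs sharing a vertex. The type of a pair is determined by the position of $W_0$ among five consecutive intervals, whose lengths are given in Table 1.

| Type | Probability | Label $Y$ | Feature $Z$ |
|---|---|---|---|
| A | $a$ | $(-1)^{\lfloor2nW_3\rfloor}$ | $(2W_1-1,\ 2W_2-1,\ \delta Y)$ |
| B | $1/4$ | $\operatorname{sign}(2W_3-1)$ | $(4W_1-2,\ 4W_2-2,\ -Y(2W_3-1)^4)$ |
| C | $a$ | $+1$ | $(10+\min(\zeta_i,\zeta_j),\ 0,\ 0)$ |
| D | $\beta$ | $-1$ | $(10+W_1,\ 0,\ 0)$ |
| E | $3/4-2a-\beta$ | $-1$ | $(13+W_1,\ 0,\ 0)$ |

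Table 1: The network of Theorem 4.3.

The table defines a single map $\gamma$, since $n$ can be read from the first coordinate of a vertex. When that coordinate is 0, we take $\delta=\beta=0$, and where the table does not apply we set $\gamma=0$.

## 6 Proofs

### 6.1 Proof of Lemma 2.1

Let $N_k$ be the number of pairs with $G_z(Z_{ij}^n,U_{ij})\le k/N$, and let $S_k$ be the sum of their labels. Then $\mathbb EN_k=k$ and $\mathbb ES_k=kv^n_{k/N}(z)$. These pairs form an initial segment of the neighbor ordering, so
$$k\big|V_{n,k}(z)-v^n_{k/N}(z)\big|\le|S_k-\mathbb ES_k|+|N_k-\mathbb EN_k| .\tag{6.1}$$
In each of the two sums, a summand has second moment $k/N$ and is independent of each of the summands, with at most $2n-3$ exceptions. Both variances are thus at most $2nk$. Under pairwise independence they are at most $k$. ■

### 6.2 Proof of Theorem 3.1

Sufficiency follows the differentiation argument of Devroye [8]. By the Lebesgue-Besicovitch theorem ([10], Sections 2.8 and 2.9), for $\nu$-almost every $z$, the $\nu$-average of $h$ over a closed ball centered at $z$ tends to $h(z)$ as the radius tends to 0. Open balls are increasing unions of closed balls, so the same holds for them. Hence
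$$v_t(z)\to h(z)\quad\text{as }t\to0,\text{ for }\nu\text{-almost every }z.\tag{6.2}$$
For a stable network, $\mathbb E\mathbf R^n(g_{n,k})-\mathbf R_*\le\mathbb E|V_{n,k}(Z)-h(Z)|$. For admissible $k$, this tends to 0 by Lemma 2.1 and (6.2).

For necessity, let the $X_i$ be uniform on $[0,1]$ and let $\gamma(x,x')=\min(x,x')$, viewed as a point on a line of $\mathbb R^p$.

Suppose that $k\le Cn$ along a subsequence. Let the $\xi_i$ be independent signs, independent of the vertices, with mean $1/2$. Put $Y_{ij}=\xi_i$ when $X_i<X_j$, so that $h\equiv1/2$. Fix $z\in(0,1/4)$ and $\ell=\lceil2C\rceil$. With probability tending to one, each of the $\ell$ vertices nearest to $z$ is the smaller endpoint of at least $n/2$ pairs. These pairs then include all $k$ neighbors of $z$. Independently of this event, their labels are all $-1$ with probability $4^{-\ell}$. The excess risk therefore stays bounded away from 0 along the subsequence.

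Suppose instead that $k\ge cN$ along a subsequence, with $0<c\le1$. Choose $z_0$ with $\mathbb P\{Z<z_0\}=c/4$, and let $Y_{ij}=-1$ exactly when $Z_{ij}<z_0$. Then $\mathbf R_*=0$. With probability tending to one, fewer than $k/2$ labels are negative, in which case $g_{n,k}\equiv1$ has risk $c/4$. ■

### 6.3 Proof of Theorem 3.2

We use three propositions. The first is a form of the weak-type maximal inequality with the kissing constant, due to Aldaz [1]. We include its proof. Related cone arguments are classical in nearest neighbor theory ([9], Chapter 5).

**Proposition 6.1** *Let $\mu_1,\mu_2$ be finite measures, $C$ an open set and $E$ a Borel set. Suppose that each point of $E$ is the center of a closed ball $B\subset C$, possibly of radius zero, with $\mu_1(B)<\mu_2(B)$. Then $\mu_1(E)\le\tau\mu_2(C)$.*

**Proof of Proposition 6.1.** Call such balls good. If the ball with center $z$ and radius $s$ is good, then for small $\varepsilon>0$, so is every ball of radius $s+\varepsilon$ centered within $\varepsilon$ of $z$. Given a compact set $F\subset E$, we can thus assign good balls to all its points using finitely many positive radii.

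Repeatedly select an uncovered point of $F$ whose assigned radius is largest. By compactness, this produces a finite cover of $F$ by balls $B_i$, whose centers and radii satisfy $\|z_i-z_j\|>\max(s_i,s_j)$ for $i\ne j$.

Suppose that $y$ belongs to at least two of these balls. The corresponding vectors $x_i=z_i-y$ are nonzero. If $\|x_i\|\ge\|x_j\|$, then
$$\Big\|\frac{x_i}{\|x_i\|}-\frac{x_j}{\|x_j\|}\Big\|\ge\frac{\|x_i-x_j\|-(\|x_i\|-\|x_j\|)}{\|x_j\|}>1 .$$
So $y$ belongs to at most $\tau$ balls, and $\mu_1(F)\le\sum_i\mu_2(B_i)\le\tau\mu_2(C)$. Inner regularity completes the proof. ■

**Proposition 6.2** *Let $f$ be measurable with $|f|\le1$, and let $\varepsilon>0$. Let $C$ be an open set or a single point, and put $C'=\{z\in C:B_t^n(z)\subset C\}$. Then*
$$\begin{aligned}
&\int_{C'}\Big(\frac{1+f}2\mathbf 1_{\{A_t^nf<\varepsilon\}}+\frac{1-f}2\mathbf 1_{\{A_t^nf>-\varepsilon\}}\Big)\mathrm d\nu^n\\
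&\qquad\le(1+\tau)\,\frac{\nu^n(C)-|\int_Cf\,\mathrm d\nu^n|}2-(\tau-1)\int_C\frac{1-|f|}2\,\mathrm d\nu^n+\tau\varepsilon\,\nu^n(C).
\end{aligned}$$

**Proof of Proposition 6.2.** By symmetry, assume that $\int_Cf\,\mathrm d\nu^n\ge0$. The integrand on the left is at most
$$1-|f|+f^-+f^+\mathbf 1_{\{A_t^nf<\varepsilon\}}.$$
Let $E=\{z\in C':A_t^nf(z)<\varepsilon\}$, $\mu_1=f^+\nu^n$ and $\mu_2=(f^-+\varepsilon)\nu^n$. For $z\in E$ we have $\int w_z\,\mathrm d\mu_1<\int w_z\,\mathrm d\mu_2$. This strict inequality then holds for $B_t^n(z)$ or for the corresponding open ball. In the latter case it also holds for a slightly smaller closed ball.

Hence $\mu_1(E)\le\tau\mu_2(C)$, by Proposition 6.1 if $C$ is open and trivially if $C$ is a point. The left-hand side is therefore at most
$$\int_C(1-|f|)\,\mathrm d\nu^n+(1+\tau)\int_Cf^-\,\mathrm d\nu^n+\tau\varepsilon\,\nu^n(C).$$
Substituting $f^-=(|f|-f)/2$ gives the result. ■

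For lower bounds, call *block* a finite measure with bounded support on $\mathbb R^p\times\{-1,1\}$. For $t$ not exceeding its mass, its vote $v_t$ is defined by the formulas of Section 2. Votes are preserved by translation and dilation of the block, and change sign when its labels are reversed. At points of the block, they are unaffected by additional mass whose distance from the block exceeds its diameter.

**Proposition 6.3** *Let $k_1,\dots,k_L$ be admissible, $t_j=k_j/N$ and $c>2$. Suppose that for all large $n$ there is a block such that:*

*(i) its mass $M_n$ satisfies $\max_jt_j\le M_n\to0$;*

*(ii) the proportion of its mass with label $-1$ tends to $1/c$;*

*(iii) for some $b_n\to\infty$, the proportion of its mass on which $y\,v_{t_j}(z)\le-b_n/\sqrt{k_j}$ for all $j$ tends to one.*

*Then every law of $(Z,Y)$ is the limit of a network with*
$$\liminf_{n\to\infty}\mathbb E\min_{j\le L}\mathbf R^n(g_{n,k_j})\ge\Psi(c).$$

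**Proof of Proposition 6.3.** Let $q=(1-h)/2$. Choose measurable functions $a_1,\dots,a_4\ge0$, with sum 1, such that
$$q=\frac{a_1}c+a_2\Big(1-\frac1c\Big)+a_4,\qquad a_1+a_2=\min(1,cr).$$
For this, use only $a_1,a_3$ where $q\le1/c$, only $a_2,a_4$ where $q\ge1-1/c$, and only $a_1,a_2$ elsewhere.

Consider four kinds of pieces of mass $M_n$: the block, the block with reversed labels, a positive atom and a negative atom. For the $i$-th kind, choose $\lfloor M_n^{-1}\int a_i\,\mathrm d\nu\rfloor$ sites such that $M_n$ times their counting measure converges weakly to $a_i\nu$. After a vanishing perturbation, all sites are distinct. Put the remaining mass, which is less than $4M_n$, at one further site.

Translate a piece of the appropriate kind so that its support contains the site. Shrink it until its diameter is less than $1/n$ and less than a quarter of the smallest distance between sites. This leaves the votes in each block unchanged. By (ii), the resulting probability laws converge to the law of $(Z,Y)$.

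By Skorokhod's representation theorem [14], these are the laws of Borel maps $(\Gamma_n,\Upsilon_n)$ on $[0,1)$ that converge almost everywhere to a map $(\Gamma_\infty,\Upsilon_\infty)$. Take $X_i^n=(1/n,T_i)$, with independent uniform $T_i$, and set
$$Z_{ij}^n=\Gamma_n(T_i+T_j\bmod1),\qquad Y_{ij}^n=\Upsilon_n(T_i+T_j\bmod1).$$
With the convention $1/\infty=0$, this defines a single symmetric map $\gamma$, extended by 0 elsewhere. Assumption 2.1 holds, and the $(Z_{ij}^n,Y_{ij}^n)$ are pairwise independent.

The points described in (iii), in all copies of the block and of its reversal, have total mass $\Psi(c)-o(1)$. At each of them, Lemma 2.1 shows that all $L$ rules err with probability at least $1-4L/b_n^2$. ■

We can now prove Theorem 3.2.

*Upper bound.* Put $t=k/N$ and $c=1+\tau$, and fix $\varepsilon>0$. Cut $\mathbb R^p$ into open cells by finitely many $\nu$-null hyperplanes parallel to the coordinate hyperplanes. For a cell $C$, write
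$$\rho(C)=\tfrac12\Big(\nu(C)-\Big|\int_Ch\,\mathrm d\nu\Big|\Big).$$
The cell averages of $h$ converge to $h$ in $L^1(\nu)$ along a suitable refining sequence of such grids. We may thus choose the grid so that
$$\sum_C\min\{\nu(C),c\rho(C)\}\le\Psi(c)+\varepsilon .\tag{6.3}$$
Weak convergence gives $\nu^n(C)\to\nu(C)$ and $\int_Ch^n\mathrm d\nu^n\to\int_Ch\,\mathrm d\nu$.

If $z_n\to z$ and $z$ is in the support of $\nu$, every ball of fixed positive radius around $z_n$ has $\nu^n$-mass eventually bounded away from 0. The radius of $B_t^n(z_n)$ therefore tends to 0. Using a coupling in which $Z^n\to Z$ almost surely, we see that $B_t^n(Z^n)$ lies in a single cell with probability tending to one.

An error implies $Y^nV_{n,k}(Z^n)\le0$. By Lemma 2.1,
$$\mathbb P\{g_{n,k}(Z^n)\ne Y^n,\ Z^n\in C\}\le\mathbb P\{Y^nv_t^n(Z^n)<\varepsilon,\ Z^n\in C\}+o(1).\tag{6.4}$$
Apply Proposition 6.2 with $f=h^n$ and discard its negative term. The upper limit of (6.4) is then at most $\min\{\nu(C),c\rho(C)\}+\tau\varepsilon\nu(C)$. Sum over the cells, use (6.3), and let $\varepsilon\to0$.

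*Lower bound.* Take unit vectors $e_1,\dots,e_\tau$ and $0<\kappa<1$ with $\|e_i-e_j\|>1+\kappa$ for $i\ne j$. Let $\varepsilon=(n/k)^{1/4}$, and form a block from the following atoms:

- mass $(1/2-\varepsilon)t$ at the origin, with label $-1$;
- mass $(1/2-\varepsilon)t$ at each $e_i$, with label $+1$;
- mass $2\varepsilon t$ at each $(1+\kappa)e_i$, with label $-1$.

The closed unit ball around $e_i$ contains exactly the atoms $e_i$, $(1+\kappa)e_i$ and $0$. Their total mass is $t$, so $v_t(e_i)=-2\varepsilon$. For $\varepsilon\le1/6$, the neighborhood of mass $t$ of the origin is completed entirely from the positive atoms, so $v_t(0)=2\varepsilon$.

The vote is thus wrong, with margin $2\varepsilon$, on a proportion $1-O(\varepsilon)$ of the block. The proportion of negative labels tends to $1/(1+\tau)$, and Proposition 6.3 applies with $L=1$. Since $\varepsilon^2k/n\to\infty$, this margin also suffices for the general bound of Lemma 2.1, as needed in the first example of Section 5. ■

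### 6.4 Proof of Theorem 4.1

Write $t_j=k_j/N$ and $c=2/(1-3^{-L})$.

*Upper bound.* Fix $\varepsilon>0$ and a finite set of $\nu$-null cut points for which (6.3) holds. Let $\mathcal P_0$ be the partition of the line into these points and the open intervals they determine.

Put $u_j=\sqrt{t_jt_{j+1}}$ for $j<L$, and $u_L=t_L^2$. Obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by adding as cut points the quantiles of $\nu^n$ of orders $u_j,2u_j,\ldots<1$. Then, for $1\le j\le L$:

- each cell of $\mathcal P_j$ is a single point or has mass at most $u_j=o(t_j)$;
- the partition $\mathcal P_{j-1}$ has $o(1/t_j)$ cut points.

Let $f_j$ be the conditional expectation of $h^n$ given $\mathcal P_j$, under $\nu^n$. Fix $j\ge1$, and abbreviate $v=v^n_{t_j}$ and $\bar v=A^n_{t_j}f_j$. We need three facts.

(*i*) *Outside a set of $\nu^n$-mass $o(1)$, the ball $B^n_{t_j}(z)$ lies in a single cell of $\mathcal P_{j-1}$.*

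If it does not, it has positive radius and contains a cut point $x$, while its interior has mass at most $t_j$. When $z>x$, this implies $\nu^n((x,z])\le t_j$, and such points $z$ have total mass at most $t_j$. The same bound holds for $z<x$ and for $z=x$. Each cut point therefore excludes mass at most $3t_j$.

(*ii*) *One has $\sup|v-\bar v|=o(1)$.*

The weight $w_z$ is almost everywhere constant on each cell of $\mathcal P_j$, except for at most two open cells. Hence $|v-\bar v|\le4u_j/t_j$.

(*iii*) *The cells of $\mathcal P_j$ on which the oscillation of $v$ exceeds $\varepsilon$ have total mass $o(1)$.*

As $z$ moves towards $y$, the open and closed intervals with center $z$ and radius $|y-z|$ both shrink. Thus $z\mapsto w_z(y)$ is nondecreasing up to $y$ and nonincreasing afterwards. Its total variation is at most 2, so that of $v$ is at most $2/t_j$. There are consequently at most $2/(\varepsilon t_j)$ such cells, each of mass at most $u_j$.

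Now fix an open cell $C_0$ of $\mathcal P_0$, and set
$$\pi_j=\mathbb P\{g_{n,k_j}(Z^n)\ne Y^n,\ Z^n\in C_0\},\qquad\rho_j=\int_{C_0}\frac{1-|f_j|}2\,\mathrm d\nu^n .$$
Consider a cell of $\mathcal P_j$ not excluded by (*iii*). For large $n$, if $v<\varepsilon$ somewhere in this cell, then $\bar v<3\varepsilon$ throughout it, by (*ii*). The symmetric statement also holds. Inequality (6.4) therefore gives
$$\pi_j\le\int_{C_0}\Big(\frac{1+f_j}2\mathbf 1_{\{\bar v<3\varepsilon\}}+\frac{1-f_j}2\mathbf 1_{\{\bar v>-3\varepsilon\}}\Big)\mathrm d\nu^n+o(1).$$
Use (*i*), and apply Proposition 6.2 with $f=f_j$ and $\tau=2$ in each cell of $\mathcal P_{j-1}$ contained in $C_0$. The average of $f_j$ over such a cell is $f_{j-1}$, so
$$\pi_j\le3\rho_{j-1}-\rho_j+6\varepsilon\nu^n(C_0)+o(1).$$

The weights $\lambda_j=c\,3^{-j}$, $1\le j\le L$, sum to one, and
$$\sum_{j=1}^L\lambda_j(3\rho_{j-1}-\rho_j)=c\,(\rho_0-3^{-L}\rho_L)\le c\rho_0 .$$
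Since $\rho_0\to\rho(C_0)$ and $\pi_j\le\nu^n(C_0)$, we obtain
$$\limsup_{n\to\infty}\sum_j\lambda_j\pi_j\le\min\{\nu(C_0),c\rho(C_0)\}+6\varepsilon\nu(C_0).$$
Summing over $C_0$ gives $\limsup_n\sum_j\lambda_j\mathbb E\mathbf R^n(g_{n,k_j})\le\Psi(c)+7\varepsilon$. A minimum is at most a weighted average, and the upper bound follows.

*Lower bound.* Let $\varepsilon=\sqrt{n/k_L}$, which tends to 0. We construct blocks $\mathcal B_L,\dots,\mathcal B_1$ in turn, each with a set of distinguished atoms. The block $\mathcal B_j$ will have the following properties.

(a) Its mass is $\frac32(1+\varepsilon)t_j$, and its mean label tends to $3^{-(L-j+1)}$.

(b) It has at most $3t_j/t_L$ distinguished atoms, and they carry a proportion $1-o(1)$ of its mass.

(c) Each distinguished atom $(z,y)$ satisfies $y\,v_{t_i}(z)\le-\varepsilon k_L/(4k_i)$ for $j\le i\le L$.

*Step 1: the clusters.* Put $d=\varepsilon t_j$ and $M=(t_j-3d)/2$. If $j=L$, a *cluster* is one distinguished positive atom of mass $M$. If $j<L$, it consists of as many copies of $\mathcal B_{j+1}$ as fit within mass $M$, together with one undistinguished atom carrying the remaining mass, which is $o(t_j)$. These pieces are placed at mutual distances exceeding their diameters. In either case, a cluster has $J\le t_j/t_L$ distinguished atoms.

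Shrink the cluster into an open interval of length $1/2$. Place copies in the intervals centered at $0$ and $6$, and a copy with reversed labels in the interval centered at $2$. Associate with the centers $x=0,2,6$ the radii $s=3,3,5$, respectively.

*Step 2: tipping the votes.* Consider one of the three clusters. Let $I$ be its interval, $s$ its radius, and $z_1<\dots<z_J$ its distinguished atoms, with labels $y_1,\dots,y_J$. Let $\mu$ be a nonatomic measure on $I$ giving mass $d/(J+1)$ to each of the $J+1$ gaps determined by these atoms.

Add two *end pieces*, the translates of $\mu$ by $-s$ and by $+s$. The left piece has mean label 0 everywhere. On the right piece, take the mean label constant on each gap, and choose these constants so that

- the total signed mass (positive minus negative) is zero;
- the signed mass to the left of $z_\ell+s$ is $-y_\ell\,d/(2J+2)$, for every $\ell$.

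This is possible because consecutive prescribed values differ by at most $d/(J+1)$. The three clusters and the six end pieces form $\mathcal B_j$.

*Step 3: verification.* The end pieces lie around $-3,3$ for the first cluster, around $-1,5$ for the second, and around $1,11$ for the third. In each case, the interval $[z_\ell-s,z_\ell+s]$ contains exactly:

- two whole clusters with opposite labels (those at $0,2$, at $0,2$ and at $2,6$, respectively);
- two whole end pieces (those at $-1,1$, at $1,3$ and at $3,5$, respectively);
- parts of its own two end pieces, with total mass $d$.

Its mass is thus $2M+3d=t_j$, and its signed mass is $-y_\ell\,d/(2J+2)$. Therefore
$$y_\ell\,v_{t_j}(z_\ell)=-\frac{\varepsilon}{2J+2}\le-\frac{\varepsilon k_L}{4k_j}.$$
The votes at finer scales are those of $\mathcal B_{j+1}$, which proves (c). The block has mass $3M+6d$, and its signed mass is that of one cluster. This gives (a), and (b) is clear from the construction.

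In $\mathcal B_1$, the proportion of negative labels tends to $(1-3^{-L})/2=1/c$. Since $k_i\le n^2$,
$$\sqrt{k_i}\cdot\frac{\varepsilon k_L}{4k_i}\ge\frac{\varepsilon k_L}{4n}=\frac14\sqrt{\frac{k_L}n}\to\infty .$$
Proposition 6.3 completes the proof. ■

### 6.5 Proof of Theorem 4.2

Fix $t\in(0,1)$, put $k=\lceil tN\rceil$, and let $z_n\to z$. By **(S)**, the distribution function $F$ of $\|Z-z\|$ is continuous. The distribution functions of $\|Z^n-z_n\|$ therefore converge to $F$ uniformly. It follows that $(G_{z_n}(Z^n,U),Y^n)$ converges in law to $(F(\|Z-z\|),Y)$, whose first coordinate is uniform. Hence $v^n_{k/N}(z_n)\to v_t(z)$.

Couple the test pairs, independently of the training data, so that $(Z^m,Y^m)\to(Z,Y)$ almost surely. By Lemma 2.1, $V_{n,k}(Z^m)\to v_t(Z)$ in probability. For fixed $\theta$, the portmanteau theorem gives
$$\limsup_{n\to\infty}\mathbb E\mathbf R^m(g_{n,k,\theta})\le\mathbb P\{Y(v_t(Z)-\theta)\le0\}.$$
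By (6.2), the upper limit of the right-hand side as $t\to0$ is at most $\mathbb P\{Y(h(Z)-\theta)\le0\}$. Now
$$\mathbf R_*=\mathbb P\{Yh(Z)<0\}+\tfrac12\mathbb P\{h(Z)=0\},$$
so the choice $\theta=0$ proves the first statement. As $\theta\downarrow0$, the bound tends to
$$\mathbb P\{Y=1,\ h(Z)\le0\}+\mathbb P\{Y=-1,\ h(Z)>0\}=\mathbf R_*,$$
which proves the second. ■

### 6.6 Proof of Theorem 4.3

It suffices to treat $p=3$, and we use the network of Table 1. Its vertices and features converge almost surely. The functions $w\mapsto(-1)^{\lfloor2nw\rfloor}$ converge weakly to 0 in $L^2[0,1]$, so the label of type A becomes a fair sign independent of the vertices. Thus Assumption 2.1 holds.

In the limit, type D disappears, the type is almost surely determined by $Z$, and so is the label for types B, C and E. Hence $Y$ is independent of the vertices given $Z$, and $\mathbf R_*=a/2$. The measure $\nu$ has components with densities on a plane, on space and on a line, so **(S)** holds. Theorem 4.2 bounds the upper limit by $a$.

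For the lower limit, we split the values of $k$ into three ranges. In each range we find a type of mass $a$ whose test pairs are, with probability tending to one, misclassified for all $k$ in the range simultaneously. Given the data, the mass of such test pairs is at most $a$, and its expectation tends to $a$. It thus converges to $a$ in probability, which is enough.

(*i*) *The range $k\le n^{9/10}$.* Take a test point $z=(10+x,0,0)$ of type C, and let $s=n^{-31/30}$. With probability at least $1-2ns\to1$, no $\zeta_i$ is within $s$ of $x$, so no training pair of type C is within $s$ of $z$.

The number of pairs of type D within $s$ of $z$ has mean at least $N\beta s$, which is of order $n^{14/15}$. By pairwise independence, its variance is at most its mean. With probability tending to one, the first $\lfloor n^{9/10}\rfloor$ neighbors are therefore all negative, while the test label is positive.

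(*ii*) *The range $k\ge3aN$.* Again take a test point of type C. All pairs of types C, D and E are closer to it than those of types A and B. With probability tending to one, fewer than $3aN/2$ pairs have type C, and more than $N/2$ have type D or E.

If the $k$ neighbors all have type C, D or E, fewer than $k/2$ of them are positive. Otherwise they include more than $N/2$ negative pairs. In both cases the rule errs.

(*iii*) *The range $n^{9/10}<k<3aN$.* Take a test point of type A. Types A and B are invariant under reflection of the third coordinate combined with reversal of the label. We may thus assume that $z=(z_1,z_2,\delta)$, with label $+1$, provided we show that the vote is strictly negative.

A ball of radius $s\le1$ around $z$ meets only types A and B. Its horizontal sections lie in $[-2,2]^2$, and its boundary is $\nu^n$-null. Let $H$ be the fourth power of a uniform variable on $[0,1]$. The mass of the ball is at most $(a/4+1/64)\pi s^2\le s^2$. For $s=1$, it is at least
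$$\frac\pi{64}\,\mathbb E\{1-(H+\delta)^2\}\to\frac\pi{72}>3a .$$
For large $n$, the radius $s$ of $B^n_{k/N}(z)$ therefore satisfies
$$n^{-11/20}\le\sqrt{k/N}\le s\le1 .\tag{6.5}$$

Each layer of type A has planar density $a/8$. The ball cuts the planes of these layers in concentric discs whose areas differ by $4\pi\delta^2$. So type A contributes at most $\pi a\delta^2/2$ to the signed mass of the ball. Type B contributes
$$\begin{aligned}
-\frac\pi{128}\,\mathbb E\big\{(s^2-(H-\delta)^2)_+-(s^2-(H+\delta)^2)_+\big\}
&\le-\frac{\pi\delta}{32}\,\mathbb E\{H\mathbf 1_{\{H\le s-\delta\}}\}\\
&=-\frac{\pi\delta}{160}(s-\delta)^{5/4}.
\end{aligned}$$
By (6.5), $\delta=o(s^{5/4})$ uniformly in $k$. Since $N^{3/8}\delta$ is bounded away from 0, there are absolute constants $c_1,c_2>0$ such that, for large $n$ and throughout the range,
$$k\,v^n_{k/N}(z)\le-c_1N\delta\,(k/N)^{5/8}\le-c_2k^{5/8}.\tag{6.6}$$

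It remains to control the fluctuations uniformly in $k$, which we do by the dyadic argument of Rademacher and Menshov. For $0\le k'<k\le3aN$, the summands of $S_k-S_{k'}$ and $N_k-N_{k'}$ vanish outside types A and B. They are functions of $T_i+T_j\bmod1$ and $U_{ij}$, hence pairwise independent. Both increments thus have variance at most $k-k'$.

An initial segment of $\{1,\dots,2^\ell\}$ is a disjoint union of at most $\ell+1$ dyadic intervals, and the lengths of all dyadic intervals add up to $(\ell+1)2^\ell$. By (6.1) and the Cauchy-Schwarz inequality,
$$\mathbb E\max_{k\le\min(2^\ell,\,3aN)}k^2\big(V_{n,k}(z)-v^n_{k/N}(z)\big)^2\le4(\ell+1)^22^\ell .$$
Combine this with (6.6) on each interval $2^{\ell-1}<k\le2^\ell$. The probability that $V_{n,k}(z)\ge0$ for some $k$ in the range is at most a constant times
$$\sum_{\ell:\,2^\ell>n^{9/10}}(\ell+1)^2\,2^{-\ell/4},$$
which tends to 0. ■
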